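# A short proof for the simple score estimator in current status linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Groeneboom and Hendrickx that the simple score estimator in the current status linear regression model exists, is consistent and is asymptotically normal. Earlier proofs rest on the cube-root rate of the maximum likelihood estimator (MLE) of the error distribution, uniformly in the regression parameter. The present proof needs no rate for the MLE. One elementary inequality for the gap between the cusum diagram and its convex minorant gives the consistency of the MLE and, used a second time, leads to the linearization of the score.

## 1. Introduction

Regression data are sometimes censored so heavily that no response is ever seen. Under current status censoring, all that is recorded about a response is whether it exceeds an inspection time. We consider the linear regression model with an unknown error distribution for such data. For a fixed value $\beta$ of the regression parameter, the MLE of the error distribution is an isotonic regression. It needs no smoothing, but converges only at rate $n^{1/3}$.

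Cosslett [4] proved consistency of the profile MLE of the regression parameter in the related binary choice model, and Murphy, van der Vaart and Wellner [11] obtained the rate $n^{1/3}$. Groeneboom and Hendrickx [6, Theorem 4.1] showed that inserting the isotonic MLE into a simple score equation gives a $\sqrt n$-consistent and asymptotically normal estimator. Balabdaoui, Groeneboom and Hendrickx [2] extended this to the monotone single index model. The shortest version of the argument that we know of is due to Balabdaoui and Groeneboom [1], who minimize the norm of the score and so avoid the question of existence.

The proofs in [1, 2, 6] build on the theory of smooth functionals of the MLE (compare Huang and Wellner [7]). They have three technical steps:

1. An $L_2$ rate of $n^{1/3}$, up to logarithms, is established for the isotonic estimator, uniformly in $\beta$, by entropy bounds and maximal inequalities.
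2. The conditional mean of the covariate is approximated by a specially constructed step function, whose error is dominated by that of the isotonic estimator.
3. The population score is differentiated with respect to $\beta$.

We prove the theorem of [6] without these steps. They are replaced by the inequality of Lemma 3.1 and a summation by parts. From empirical process theory we need only the Donsker theorem for half-spaces and the standard permanence properties.

Several ingredients are not new. From [6] we keep the centering of the covariate, the use of smoothing and Brouwer's theorem for existence, and the covariance argument for identification, which goes back to Li and Zhang [10]. Lemma 3.1 is a form of the switch relation of Groeneboom [5]. The negligibility of the gap between a cumulative process and its concave majorant is due to Kiefer and Wolfowitz [9]. Beare and Fang [3] derive a version from strict concavity alone, and Jankowski [8] applies the Kiefer–Wolfowitz theorem to linear functionals. Westling, van der Laan and Carone [14] combine short isotonic blocks with equicontinuity. Here we need a result of this kind when the ordering of the data changes with $\beta$, which is Lemma 3.3.

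Section 2 introduces the model and Section 3 gives the required properties of the MLE. The theorem is stated in Section 4 and discussed in Section 5. The remaining proofs are in Section 6.

## 2. Model description

We observe $n$ independent copies of $(T,X,\Delta)$, where $\Delta=1\{Y\le T\}$ and
$$Y=\beta_0'X+e,\qquad \beta_0\in\Theta\subset\mathbb R^k .$$
The error $e$ is independent of $(T,X)$ and has distribution function $F_0$. We write $P$ for the law of $(T,X,\Delta)$ and $\mathbb P_n$ for the empirical measure. In $Ph$ and $\mathbb P_nh$, anything in $h$ that depends on the sample is held fixed. Put
$$U_\beta=T-\beta'X,\qquad F_\beta(u)=E(\Delta\mid U_\beta=u),\qquad \phi_\beta(u)=E(X\mid U_\beta=u).$$
The subscript $\beta_0$ is shortened to $0$. This agrees with the earlier meaning of $F_0$, because $E(\Delta\mid T,X)=F_0(U_0)$.

The MLE $\hat F_{n,\beta}$ maximizes
$$\mathbb P_n\bigl[\Delta\log F(U_\beta)+(1-\Delta)\log\{1-F(U_\beta)\}\bigr]$$
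over nondecreasing $F:\mathbb R\to[0,1]$. We take it to be a right-continuous step function, jumping only at observed values of $U_\beta$. Fix a truncation parameter $\epsilon\in(0,1/2)$ and let
$$J_{n,\beta}=\{u:\epsilon\le \hat F_{n,\beta}(u)\le1-\epsilon\},\qquad J_\beta=\{u:\epsilon\le F_\beta(u)\le1-\epsilon\}.$$
The simple score function of [6] and its population version are
$$\psi_n(\beta)=\mathbb P_n\bigl[X\{\Delta-\hat F_{n,\beta}(U_\beta)\}1_{J_{n,\beta}}(U_\beta)\bigr],\qquad
\psi(\beta)=P\bigl[X\{\Delta-F_\beta(U_\beta)\}1_{J_\beta}(U_\beta)\bigr].$$

## 3. Behavior of the MLE and its cusum diagram

The cusum diagram consists of the points $(\mathbb P_n1\{U_\beta\le u\},\,\mathbb P_n\Delta1\{U_\beta\le u\})$, $u\in\mathbb R$. The values of the MLE at the observations are the left slopes of the greatest convex minorant of this diagram [12, Chapter 1]. The vertical gap between diagram and minorant is therefore
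$$D_{n,\beta}(u)=\mathbb P_n\bigl[\{\Delta-\hat F_{n,\beta}(U_\beta)\}1\{U_\beta\le u\}\bigr]\ge0 .$$
The gap is zero at the end points and kinks of the minorant. So the residuals sum to zero on each level set of the MLE:
$$\mathbb P_n\bigl[\{\Delta-\hat F_{n,\beta}(U_\beta)\}1\{\hat F_{n,\beta}(U_\beta)\in S\}\bigr]=0\qquad\text{for all }S\subset\mathbb R. \tag{3.1}$$

**Lemma 3.1.** *For $u,c\in\mathbb R$, let $s(v)=1\{v\le u\}-1\{\hat F_{n,\beta}(v)\le c\}$. Then*
$$0\le D_{n,\beta}(u)\le \mathbb P_n\bigl[s(U_\beta)(\Delta-c)\bigr].$$

*Proof.* By (3.1), $D_{n,\beta}(u)=\mathbb P_n[s(U_\beta)\{\Delta-\hat F_{n,\beta}(U_\beta)\}]$. Moreover, $s(v)\{\hat F_{n,\beta}(v)-c\}\ge0$ for every $v$. ∎

For the asymptotic results we use the following conditions, in which $\epsilon'\in(0,\epsilon)$ is fixed.

* **(C1)** $\Theta$ is compact, $\beta_0$ is an interior point of $\Theta$, and $X$ is bounded.
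* **(C2)** For each $\beta\in\Theta$, the function $F_\beta$ increases continuously and strictly from $\epsilon'$ to $1-\epsilon'$ on a compact interval $K_\beta$. It is at most $\epsilon'$ to the left of $K_\beta$ and at least $1-\epsilon'$ to the right. The variable $U_\beta$ has a density $q_\beta$, which is positive on $K_\beta$.
* **(C3)** $F_0$ has a continuous derivative $f_0$ on $K_0$.

**Lemma 3.2.** *Under (C1) and (C2), the following holds with probability one. Whenever $\beta_n\to\beta$ in $\Theta$, we have $\hat F_{n,\beta_n}\to F_\beta$ locally uniformly on the interior of $K_\beta$, and the end points of $J_{n,\beta_n}$ tend to those of $J_\beta$.*

We call $(\beta_n)$ a *local sequence* if $\|\beta_n-\beta_0\|\le r_n$ for constants $r_n\to0$. It may depend on the data in any way, and $o_p$ refers to outer probability where necessary. Let
$$\rho_n(\beta)=n^{-1/2}+\|\beta-\beta_0\| .$$

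**Lemma 3.3.** *Under (C1)–(C3), every local sequence satisfies*
$$\sup_{u\in J_{n,\beta_n}}D_{n,\beta_n}(u)=o_p\bigl(\rho_n(\beta_n)\bigr).$$

## 4. $\sqrt n$-consistency of the simple score estimator

Since $\psi_n$ takes only finitely many values, it need not have a root. The following substitute is used in [6].

**Definition 4.1.** A point $\beta_*\in\Theta$ is a *zero-crossing* of $\psi_n$ if, in every neighborhood of $\beta_*$ in $\Theta$, each component of $\psi_n$ takes a value $\le0$ and a value $\ge0$.

We need two further conditions.

* **(C4)** The total variation of $\phi_\beta$ on $K_0$ is bounded over a neighborhood of $\beta_0$, and $\phi_\beta\to\phi_0$ almost everywhere on $K_0$ as $\beta\to\beta_0$.
* **(C5)** For each $\beta\ne\beta_0$ in $\Theta$, the covariance $\operatorname{Cov}(X,F_0(U_0)\mid U_\beta=u)$ is not almost everywhere zero on $J_\beta$.

Define
$$A=E\bigl[1_{J_0}(U_0)f_0(U_0)\operatorname{Cov}(X\mid U_0)\bigr],\qquad
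B=E\bigl[1_{J_0}(U_0)F_0(U_0)\{1-F_0(U_0)\}\operatorname{Cov}(X\mid U_0)\bigr],$$
and
$$Z=\{X-\phi_0(U_0)\}1_{J_0}(U_0),\qquad W_n=\mathbb P_n\bigl[Z\{\Delta-F_0(U_0)\}\bigr].$$
The summands of $W_n$ have mean zero and covariance matrix $B$, so $\sqrt n\,W_n\to N(0,B)$ in distribution.

**Theorem 4.1.** *Assume (C1)–(C5).*

(i) [Existence] *With probability one, $\psi_n$ has a zero-crossing for all large $n$.*

(ii) [Consistency] *If an estimator $\hat\beta_n$ is a zero-crossing of $\psi_n$ with probability tending to one, then $\hat\beta_n\to\beta_0$ in probability.*

(iii) [Asymptotic normality] *If in addition $A$ is nonsingular, then*
$$\sqrt n(\hat\beta_n-\beta_0)=-A^{-1}\sqrt n\,W_n+o_p(1)\ \xrightarrow{d}\ N(0,A^{-1}BA^{-1}).$$

**Remark 4.1.** This contains Theorem 4.1 of [6]. Assumptions (A1)–(A3) there require $\Theta$ to be compact and convex with $\beta_0$ in its interior. They also require the derivative of the distribution function $F_\beta$ and the density $q_\beta$ to be continuous and bounded away from zero on $K_\beta=\{\epsilon'\le F_\beta\le1-\epsilon'\}$. Assumption (A4) asks for a second derivative of $F_\beta$. Assumption (A5) asks that $(T,X)$ have compact support and that $q_\beta(u)$, $\phi_\beta(u)$ and $E(XX'\mid U_\beta=u)$ be continuous in $\beta$ and piecewise twice continuously differentiable in $u$.

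These assumptions give (C1)–(C4). Here we read (A5), as [6] does, as providing bounds that do not depend on $\beta$: the proof of asymptotic normality in [6] takes from it a bound on the derivative of $\phi_\beta$ and uses one constant for all $\beta\in\Theta$. Condition (C4) asks less than this and allows jumps. Condition (C5) is the covariance condition of [6]. It can only concern $\beta\neq\beta_0$, since the covariance vanishes at $\beta_0$.

### 4.1. Road map of the proof

Parts (i) and (ii) follow from a global statement about the score.

**Lemma 4.1.** *Assume (C1), (C2) and (C5). With probability one, $\psi_n(\beta_n)\to\psi(\beta)$ whenever $\beta_n\to\beta$ in $\Theta$. Moreover, $(\beta-\beta_0)'\psi(\beta)>0$ for $\beta\ne\beta_0$.*

The convergence also holds along subsequences, as one sees by putting $\beta_n=\beta$ for the missing indices. Part (iii) follows from a local statement.

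**Lemma 4.2.** *Assume (C1)–(C4). For all constants $r_n\to0$,*
$$\xi_n:=\sup_{\|\beta-\beta_0\|\le r_n}\frac{\|\psi_n(\beta)-W_n-A(\beta-\beta_0)\|}{\rho_n(\beta)}=o_p(1).$$

To prove Lemma 4.2, we split $X$ into $\phi_\beta(U_\beta)$ and $X-\phi_\beta(U_\beta)$. The first part contributes the integral of $\phi_\beta$ against $dD_{n,\beta}$, which is negligible by Lemma 3.3. The second part is orthogonal to every function of $U_\beta$, so the MLE drops out of the corresponding expectation exactly. What remains is an empirical process term, for which consistency of the MLE is enough.

## 5. Discussion

The argument uses no second derivatives and no derivative of $F_\beta$ with respect to $\beta$. The random end points of the truncation interval need no separate analysis, because the gap vanishes there. Since Lemma 4.2 is uniform in $\beta$, there is also no need to redefine the score at a zero-crossing, as is done in [6].

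We have treated only the estimator that involves no smoothing. The two kernel-based estimators of [6, Theorems 4.2 and 4.3] are not considered here.

## 6. Appendix

### 6.1. Empirical process facts

We use three textbook results [13, Sections 2.1, 2.5, 2.6 and 2.10].

* The indicators of half-spaces form a Donsker class.
* Uniformly bounded Donsker classes remain Donsker under taking convex hulls, uniform closures, pairwise sums and pairwise products.
* A Donsker class is almost surely Glivenko–Cantelli, and its empirical process is asymptotically equicontinuous in $L_2(P)$.

Let $\mathcal G$ be the class of functions on $\mathbb R$ whose supremum norm and total variation are bounded by a fixed large constant. Let $\mathcal H$ consist of the functions
$$g_1(U_\beta)+\Delta g_2(U_\beta)+X_jg_3(U_\beta)+\Delta X_jg_4(U_\beta),\qquad g_1,\dots,g_4\in\mathcal G,\quad\beta\in\Theta,$$
where $X_j$ is a coordinate of $X$. Products of functions of bounded variation have bounded variation, so $\mathcal H$ contains the components of all integrands to which we apply $\mathbb P_n-P$ below.

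A nondecreasing $g:\mathbb R\to[0,1]$ is the uniform limit of the averages $m^{-1}\sum_{i=1}^m1\{g\ge i/m\}$ of indicators of half-lines (possibly empty or all of $\mathbb R$). Each member of $\mathcal G$ is a linear combination, with bounded coefficients, of two such functions and a constant. Hence $\mathcal H$ is a uniformly bounded Donsker class. This gives the first two of the following facts.

* **(E1)** $\sup_{h\in\mathcal H}|(\mathbb P_n-P)h|\to0$ almost surely.
* **(E2)** If $h_n,h\in\mathcal H$, where $h_n$ may depend on the data, and $P|h_n-h|=o_p(1)$, then $(\mathbb P_n-P)(h_n-h)=o_p(n^{-1/2})$.
* **(E3)** For each $\beta\in\Theta$, $\ \sup_{g\in\mathcal G}P|g(U_b)-g(U_\beta)|\to0$ as $b\to\beta$.

By the same representation, it suffices to check (E3) for indicators of half-lines. For a half-line with end point $u$, the expectation is at most $P(|U_\beta-u|\le R\|b-\beta\|)$, where $R$ bounds $\|X\|$. This tends to zero uniformly in $u$, because $U_\beta$ has a density.

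### 6.2. Existence and consistency

*Proof of Lemma 3.2.* We work on the event in (E1). Let $u\in K_\beta$ and $c=F_\beta(u)$, and let $s_n$ be the function of Lemma 3.1 for $\hat F_{n,\beta_n}$. It is nonnegative on $(-\infty,u]$ and nonpositive on $(u,\infty)$, so (C2) gives
$$s_n(v)\{F_\beta(v)-c\}\le0\qquad\text{for all }v. \tag{6.1}$$
By Lemma 3.1, (E1) and (E3),
$$0\le\mathbb P_n\bigl[s_n(U_{\beta_n})(\Delta-c)\bigr]=P\bigl[s_n(U_\beta)(\Delta-c)\bigr]+o(1)=-\int|s_n|\,|F_\beta-c|\,q_\beta+o(1).$$
So the last integral tends to zero.

Take $v\in K_\beta$ with $v<u$. If $\hat F_{n,\beta_n}(v)>c$, then $s_n=1$ on $[v,u]$, and the integral is at least $\int_v^u|F_\beta-c|\,q_\beta>0$. Hence $\hat F_{n,\beta_n}(v)\le F_\beta(u)$ for all large $n$. Similarly, if $v>u$ and $\hat F_{n,\beta_n}(v)\le c$, then $s_n=-1$ on $(u,v]$. Hence in that case $\hat F_{n,\beta_n}(v)>F_\beta(u)$ for all large $n$.

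Letting $u$ tend to $v$ from either side gives convergence at each interior point $v$ of $K_\beta$. The convergence is locally uniform because the functions are monotone and the limit is continuous. The end points of $J_{n,\beta_n}$ converge because $F_\beta$ is strictly increasing on $K_\beta$ and $\epsilon'<\epsilon$. ∎

*Proof of Lemma 4.1.* By (E1), (E3) and Lemma 3.2,
$$\psi_n(\beta_n)=P\bigl[X\{\Delta-\hat F_{n,\beta_n}(U_\beta)\}1_{J_{n,\beta_n}}(U_\beta)\bigr]+o(1)\to\psi(\beta).$$
Since $(\beta-\beta_0)'X=U_0-U_\beta$ and $F_\beta(U_\beta)=E\{F_0(U_0)\mid U_\beta\}$, we have
$$(\beta-\beta_0)'\psi(\beta)=\int_{J_\beta}\operatorname{Cov}\bigl(U_0,F_0(U_0)\mid U_\beta=u\bigr)\,q_\beta(u)\,du .$$
The covariance equals $\frac12E[(S-\tilde S)\{F_0(S)-F_0(\tilde S)\}]$, where $S$ and $\tilde S$ are independent draws from the conditional law of $U_0$. It is therefore nonnegative, and it is zero only if $F_0(U_0)$ is conditionally constant. For $\beta\ne\beta_0$, condition (C5) rules out that this happens for almost all $u\in J_\beta$. ∎

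*Proof of Theorem 4.1, Part 1 (Existence).* Choose $r>0$ such that $\Theta$ contains the closed ball of radius $2r$ around $\beta_0$. On the event in Lemma 4.1 we have, for all large $n$,
$$(\beta-\beta_0)'\psi_n(b)>0\qquad\text{whenever }\|\beta-\beta_0\|=r\text{ and }\|b-\beta\|\le1/n. \tag{6.2}$$
Indeed, a convergent subsequence of pairs violating (6.2) would contradict that lemma.

Fix such an $n\ge1/r$. For $0<\eta\le1/n$, let $\psi_n^\eta(\beta)$ be the average of $\psi_n$ over the ball of radius $\eta$ around $\beta$. This function is continuous on $\{\|\beta-\beta_0\|\le r\}$ and has a zero $\beta_\eta$ there. Otherwise Brouwer's theorem would give a fixed point of $\beta\mapsto\beta_0-r\,\psi_n^\eta(\beta)/\|\psi_n^\eta(\beta)\|$. That point would satisfy $\|\beta-\beta_0\|=r$ and $(\beta-\beta_0)'\psi_n^\eta(\beta)<0$, contrary to (6.2).

Thus each component of $\psi_n$ takes a value $\le0$ and a value $\ge0$ within distance $\eta$ of $\beta_\eta$. Any limit point of $\beta_\eta$ as $\eta\downarrow0$ is a zero-crossing. ∎

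*Proof of Theorem 4.1, Part 2 (Consistency).* We work on the same event. Suppose that zero-crossings of $\psi_n$ converge to $\beta$ along a subsequence. For each $j$ we can choose points within $1/n$ of them where the $j$th component of $\psi_n$ is $\le0$, and points where it is $\ge0$. Lemma 4.1 gives $\psi(\beta)=0$, and hence $\beta=\beta_0$. Since $\Theta$ is compact, every neighborhood of $\beta_0$ contains all zero-crossings for all large $n$. This proves (ii). ∎

### 6.3. Asymptotic normality

Let $(\beta_n)$ be a local sequence. We abbreviate
$$V_n=U_{\beta_n},\quad \hat F_n=\hat F_{n,\beta_n},\quad J_n=J_{n,\beta_n},\quad D_n=D_{n,\beta_n},\quad \phi_n=\phi_{\beta_n}.$$
Lemma 3.2 holds for all sequences simultaneously. Its conclusions are therefore uniform over $\|\beta-\beta_0\|\le r_n$, and they hold in probability along $(\beta_n)$.

Fix a compact interval $L$ in the interior of $K_0$ that contains $J_0$ in its own interior. We may restrict attention to the event $\emptyset\ne J_n\subset L$, whose probability tends to one. By (C3) and the boundedness of $X$,
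$$F_0(U_0)-F_0(V_n)=f_0(U_0)X'(\beta_n-\beta_0)+o(\|\beta_n-\beta_0\|)\qquad\text{uniformly on }\{V_n\in L\}. \tag{6.3}$$

*Proof of Lemma 3.3.* Let $u_n$ maximize the step function $D_n$ over $J_n$, and let $s_n$ be the function of Lemma 3.1 for $u=u_n$ and $c=F_0(u_n)$. For each small $\eta>0$, Lemma 3.2 shows that, with probability tending to one,
$$\hat F_n(u-\eta)<F_0(u)<\hat F_n(u+\eta)\qquad\text{for all }u\in L,$$
and that $[u_n-\eta,u_n+\eta]\subset L$. On this event $s_n$ vanishes outside $[u_n-\eta,u_n+\eta]$. Since $U_0$ has a density, (E3) gives $P|s_n(V_n)|=o_p(1)$.

By (6.1) with $\beta=\beta_0$, the upper bound in Lemma 3.1 can only increase if $c$ is replaced by $F_0(V_n)$. Hence
$$0\le D_n(u_n)\le(\mathbb P_n-P)\bigl[s_n(V_n)\{\Delta-F_0(V_n)\}\bigr]+P\bigl[s_n(V_n)\{F_0(U_0)-F_0(V_n)\}\bigr].$$
The first term is $o_p(n^{-1/2})$, by (E2) with $h=0$. By (6.3), the second term is at most a constant times $\|\beta_n-\beta_0\|\,P|s_n(V_n)|$, which is $o_p(\|\beta_n-\beta_0\|)$. ∎

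*Proof of Lemma 4.2.* Choose $\beta_n$ at which the ratio defining $\xi_n$ is at least $\xi_n/2$. This is a local sequence. With $Z_n=\{X-\phi_n(V_n)\}1_{J_n}(V_n)$, we have
$$\psi_n(\beta_n)=\int_{J_n}\phi_n\,dD_n+(\mathbb P_n-P)\bigl[Z_n\{\Delta-\hat F_n(V_n)\}\bigr]+P\bigl[Z_n\{\Delta-\hat F_n(V_n)\}\bigr]=I+II+III .$$

*Term I.* Let $v_1<\dots<v_m$ be the observed values of $V_n$ in $J_n$. Taking $S=[0,\epsilon)$ and $S=[0,1-\epsilon]$ in (3.1) gives $D_n(v_1-)=D_n(v_m)=0$. Summation by parts, Lemma 3.3 and (C4) yield
$$I=-\sum_{i<m}D_n(v_i)\{\phi_n(v_{i+1})-\phi_n(v_i)\}=o_p\bigl(\rho_n(\beta_n)\bigr).$$

*Term II.* We have $P\|Z_n-Z\|=o_p(1)$. To see this, first replace $V_n$ by $U_0$ using (E3), then $J_n$ by $J_0$ using Lemma 3.2, and finally $\phi_n$ by $\phi_0$ using (C4) and dominated convergence. Lemma 3.2 and (6.3) also give $\hat F_n(V_n)-F_0(U_0)=o_p(1)$, uniformly on $\{V_n\in L\}$. So (E2) yields
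$$II=(\mathbb P_n-P)\bigl[Z\{\Delta-F_0(U_0)\}\bigr]+o_p(n^{-1/2})=W_n+o_p(n^{-1/2}).$$

*Term III.* Under $P$, the vector $Z_n$ is orthogonal to every bounded function of $V_n$. We may therefore replace $\hat F_n(V_n)$ by $F_0(V_n)$. By (6.3),
$$III=P\bigl[Z_n\{F_0(U_0)-F_0(V_n)\}\bigr]=P\bigl[f_0(U_0)ZX'\bigr](\beta_n-\beta_0)+o_p(\|\beta_n-\beta_0\|).$$
Since $P[f_0(U_0)ZX']=A$, adding the three terms gives $\xi_n=o_p(1)$. ∎

*Proof of Theorem 4.1, Part 3 (Asymptotic normality).* By Part 2 there are constants $r_n\to0$ such that, with probability tending to one, $\hat\beta_n$ is a zero-crossing and $\|\hat\beta_n-\beta_0\|<r_n$. On this event, fix a component $j$. Arbitrarily close to $\hat\beta_n$ there are points $\beta$ where the $j$th component of $\psi_n$ is $\le0$. At these points
$$[W_n+A(\beta-\beta_0)]_j\le\xi_n\,\rho_n(\beta).$$
Both sides are continuous in $\beta$, so the inequality also holds at $\hat\beta_n$. The points where the component is $\ge0$ give the corresponding lower bound. By Lemma 4.2,
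$$W_n+A(\hat\beta_n-\beta_0)=o_p\bigl(n^{-1/2}+\|\hat\beta_n-\beta_0\|\bigr).$$
Since $A$ is nonsingular and $W_n=O_p(n^{-1/2})$, this gives first $\hat\beta_n-\beta_0=O_p(n^{-1/2})$ and then $\hat\beta_n-\beta_0=-A^{-1}W_n+o_p(n^{-1/2})$. The central limit theorem for $W_n$ and the symmetry of $A$ complete the proof. ∎

## References

[1] Balabdaoui, F. and Groeneboom, P. (2021). Profile least squares estimators in the monotone single index model. In *Advances in Contemporary Statistics and Econometrics*. Springer. arXiv:2001.05454.

[2] Balabdaoui, F., Groeneboom, P. and Hendrickx, K. (2019). Score estimation in the monotone single-index model. *Scand. J. Stat.* **46** 517–544.

[3] Beare, B. K. and Fang, Z. (2017). Weak convergence of the least concave majorant of estimators for a concave distribution function. *Electron. J. Stat.* **11** 3841–3870.

[4] Cosslett, S. R. (1983). Distribution-free maximum likelihood estimator of the binary choice model. *Econometrica* **51** 765–782.

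[5] Groeneboom, P. (1985). Estimating a monotone density. In *Proceedings of the Berkeley Conference in Honor of Jerzy Neyman and Jack Kiefer, Vol. II* 539–555. Wadsworth.

[6] Groeneboom, P. and Hendrickx, K. (2018). Current status linear regression. *Ann. Statist.* **46** 1415–1444. arXiv:1601.00202.

[7] Huang, J. and Wellner, J. A. (1995). Asymptotic normality of the NPMLE of linear functionals for interval censored data, case 1. *Statist. Neerlandica* **49** 153–163.

[8] Jankowski, H. (2014). Convergence of linear functionals of the Grenander estimator under misspecification. *Ann. Statist.* **42** 625–653.

[9] Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34** 73–85.

[10] Li, G. and Zhang, C.-H. (1998). Linear regression with interval censored data. *Ann. Statist.* **26** 1306–1327.

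[11] Murphy, S. A., van der Vaart, A. W. and Wellner, J. A. (1999). Current status regression. *Math. Methods Statist.* **8** 407–425.

[12] Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference*. Wiley.

[13] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[14] Westling, T., van der Laan, M. J. and Carone, M. (2020). Correcting an estimator of a multivariate monotone function with isotonic regression. *Electron. J. Stat.* **14** 3032–3069.
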